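\documentclass{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\OT}{OT}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[No Bregman divergence accelerates Sinkhorn's algorithm]{No Bregman divergence accelerates Sinkhorn's algorithm\\ for optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sinkhorn's algorithm solves an optimal transport problem on $n$ points to accuracy $\delta$ in $O(\delta^{-2}\log n)$ sweeps.
Some Bregman divergences have a much smaller regularization error than the Kullback--Leibler divergence, which raises the question whether they give a faster algorithm.
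We prove that in the worst case none does.
For $n\geq\delta^{-3}$, a single instance with squared Euclidean cost requires $\Omega(\delta^{-2}\log n)$ sweeps, even if the divergence and the regularization parameter are chosen anew at every step with full knowledge of the instance.
We also determine the worst-case number of sweeps, up to absolute constants, for each fixed divergence between the entropic and the quadratic one.
\end{abstract}
\maketitle

\section{Introduction}
An \emph{optimal transport problem} asks for the cheapest way of moving one probability measure onto another.
On finite sets it is commonly solved by adding a convex regularizer and fitting the two marginals in turn.
This paper determines how much the choice of the regularizer can speed up that procedure.

Fix $n\geq3$. The indices $i$ and $j$ range over $1,\dots,n$.
Let $\mathcal P_n$ and $\mathcal P_{n\times n}$ be the sets of nonnegative vectors and matrices whose entries sum to $1$.
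For $x,y\in\mathcal P_n$ with positive entries and $\Pi=(\pi_{ij})\in\mathcal P_{n\times n}$, put
\[
\mar(\Pi):=\|\Pi\mathbf 1-x\|_1+\|\Pi^\top\mathbf 1-y\|_1,
\qquad
\Pi(x,y):=\{\Pi\in\mathcal P_{n\times n}\mid \mar(\Pi)=0\}.
\]
The marginals are \emph{uniform} if $x_i=y_j=1/n$ for all $i,j$.
We write $\osc$ for the difference between the largest and the smallest entry of a vector or matrix.
Every cost matrix $C=(c_{ij})$ is normalized by $\osc(C)\leq1$, and
\[
\OT(C):=\min_{\Pi\in\Pi(x,y)}\langle C,\Pi\rangle,\qquad \langle C,\Pi\rangle:=\sum_{i,j}c_{ij}\pi_{ij}.
\]

\begin{definition}
Let $U\in C([0,1])\cap C^1((0,1])$ be strictly convex. Its \emph{Bregman divergence} is
\[
D_U(\Pi,x\otimes y):=\sum_{i,j}d_U(\pi_{ij},x_iy_j),\qquad d_U(r,r_0):=U(r)-U(r_0)-(r-r_0)U'(r_0).
\]
We denote by $e_U:\mathbb R\to[0,1]$ the inverse of $U'$, extended by $0$ below the range of $U'$ and by $1$ above it.
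\end{definition}

For $\varepsilon>0$, the regularized problem is
\begin{equation}\label{eq:reg}
\min_{\Pi\in\Pi(x,y)}\bigl(\langle C,\Pi\rangle+\varepsilon D_U(\Pi,x\otimes y)\bigr).
\end{equation}
Potentials $f,g\in\mathbb R^n$ determine the matrix
\[
\Pi[f,g]_{ij}:=e_U\Bigl(U'(x_iy_j)+\frac{f_i+g_j-c_{ij}}{\varepsilon}\Bigr).
\]
The \emph{Bregman--Sinkhorn iteration} starts from $g^0=0$. Its $t$-th \emph{sweep} finds $f^t$ and then $g^t$ from
\begin{equation}\label{eq:sweep}
\Pi[f^t,g^{t-1}]\mathbf 1=x,\qquad \Pi[f^t,g^t]^\top\mathbf 1=y,
\end{equation}
and returns $\Pi^t:=\Pi[f^t,g^t]$.
For $U(r)=r\log r$, the divergence is that of Kullback and Leibler, and \eqref{eq:sweep} is Sinkhorn's algorithm.

\begin{definition}
A matrix $\Pi\in\mathcal P_{n\times n}$ is \emph{$\delta$-accurate} if $\mar(\Pi)\leq\delta$ and $\langle C,\Pi\rangle\leq\OT(C)+\delta$.
A \emph{rounding} of $\Pi$ is a transport plan $\Pi'+uv^\top/\|u\|_1$, where $0\leq\Pi'\leq\Pi$ and the vectors $u=x-\Pi'\mathbf 1$ and $v=y-\Pi'^\top\mathbf 1$ are nonnegative. The second term is omitted if $u=0$.
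\end{definition}

The standard procedure of Altschuler, Weed and Rigollet~\cite{AWR} produces a rounding in this sense.
Our lower bound applies to the following class of algorithms, which contains \eqref{eq:sweep} with $U$ and $\varepsilon$ changed arbitrarily at every half-sweep (see Subsection~\ref{sub:monotone}).

\begin{definition}\label{def:monotone}
Let the marginals be uniform. A \emph{monotone method} starts from $f^0=g^0=0$ and, in its $t$-th sweep, sets
\[
f^t_i=M_t\bigl((f^s_i)_{s<t},\,(c_{ij}-g^s_j)_{s<t,\,j}\bigr),\qquad
g^t_j=M'_t\bigl((g^s_j)_{s<t},\,(c_{ij}-f^s_i)_{s\leq t,\,i}\bigr).
\]
The real-valued functions $M_t$ and $M_t'$ may depend on $C$. They are only required
\begin{enumerate}
\item[(M1)] to be non-decreasing in every argument,
\item[(M2)] to increase by $a$ when $a\in\mathbb R$ is added to all arguments,
\item[(M3)] to be invariant under permutations of the index $j$ (for $M_t$) or $i$ (for $M'_t$).
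\end{enumerate}
Let $G_T$ be the convex hull of $g^0,\dots,g^T$.
An \emph{output after $T$ sweeps} is any convex combination of matrices in $\mathcal P_{n\times n}$ of the form $\pi_{ij}=h_i(g_j-c_{ij})$, where $g\in G_T$ and the functions $h_1,\dots,h_n$ are non-decreasing.
\end{definition}

Throughout, $\delta_0:=10^{-8}$, and $k_0,K_0$ denote positive absolute constants. We have not tried to optimize them.

\begin{theorem}\label{thm:main}
Let $0<\delta\leq\delta_0$ and $n\geq\delta^{-2}$, and let the marginals be uniform.
There are points $\xi_i,\zeta_j$ in the unit ball of $\mathbb R^d$, with $d\leq K_0\delta^{-4}\log^3n$, such that the cost $c_{ij}=|\xi_i-\zeta_j|^2$ satisfies $\osc(C)\leq1$ and has the following property.
For every monotone method and every
\[
T\leq k_0\,\frac{\log(1+\delta^2n)}{\delta^2},
\]
\begin{enumerate}
\item[(i)] no output after $T$ sweeps is $\delta$-accurate, and neither is any rounding of such an output;
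\item[(ii)] if $g\in G_T$ and $f_i+g_j\leq c_{ij}$ for all $i,j$, then $\langle f,x\rangle+\langle g,y\rangle<\OT(C)-\delta$.
\end{enumerate}
\end{theorem}

For $n\geq\delta^{-3}$, this bound has order $\delta^{-2}\log n$, which Sinkhorn's algorithm attains with a constant $\varepsilon$.
The second theorem says how far a given divergence is from this optimum.

\begin{assumption}\label{ass}
The function $U$ belongs to $C([0,1])\cap C^1((0,1])\cap C^2((0,1))$ and has $U''>0$.
Moreover, $rU''(r)$ is non-decreasing on $(0,1)$, and $U''$ is non-increasing on $(0,1/n]$.
\end{assumption}

\begin{definition}
Under Assumption~\ref{ass}, put
\[
B_U(n):=U'(n^{-1})-U'(n^{-2}),\qquad \lambda_U(n):=n^{-2}U''(n^{-2}),\qquad \kappa_U(n):=\frac{B_U(n)}{\lambda_U(n)}.
\]
For uniform marginals, the \emph{complexity} of $U$ is
\[
T_U(n,\delta):=\sup_{\osc(C)\leq1}\ \inf_{\varepsilon>0}\ \inf\{t\geq1\mid \Pi^t\text{ is $\delta$-accurate}\}.
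\]
\end{definition}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, for $0<\delta\leq\delta_0$ and $n\geq\delta^{-1}$,
\[
k_0\,\frac{\kappa_U(n)}{\delta^2}\leq T_U(n,\delta)\leq K_0\,\frac{\kappa_U(n)}{\delta^2}.
\]
The upper bound holds with an $\varepsilon$ that does not depend on $C$.
Furthermore, $\kappa_U(n)\geq\log n$, with equality if and only if $rU''(r)$ is constant on $[n^{-2},n^{-1}]$.
\end{theorem}

We now place these theorems among earlier results.
Cuturi~\cite{Cut} made Sinkhorn's algorithm a standard solver for optimal transport.
Altschuler et al.~\cite{AWR} showed that $O(\delta^{-3}\log n)$ sweeps suffice, and Dvurechensky et al.~\cite{DGK} lowered this to $O(\delta^{-2}\log n)$.
Peyr\'e~\cite{Pey} carries this kind of analysis over to other entropically regularized linear programs.
For a fixed entropic scaling problem, sharp rates are given by Wang~\cite{Wan} and He~\cite{He}.
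In practice $\varepsilon$ is often decreased during the run~\cite{Sch}.
Chizat~\cite{Chi} finds a $t^{-1/2}$ limitation for such annealing by analyzing a proxy for the entropic iterates.

The iteration \eqref{eq:sweep} for other regularizers is developed by Dessein et al.~\cite{DPR}, Di Marino and Gerolin~\cite{DG}, and Terj\'ek and Gonz\'alez-S\'anchez~\cite{TG}. The last of these works compares the speed of several divergences numerically.
The entropic regularization error decays exponentially in $1/\varepsilon$~\cite{Wee}.
Morikuni, Sakakibara and Takatsu~\cite{MST} found Bregman divergences for which it decays faster than exponentially, and they raised the question of the time complexity of the resulting problems.
Their paper is our starting point.

Theorem~\ref{thm:exact} answers that question for the iteration \eqref{eq:sweep}: every regularizer they propose has complexity $\Theta(\delta^{-2}\log n)$.
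Theorem~\ref{thm:main} shows that no other regularizer, annealing schedule or adaptive combination of the two can do better.
The obstruction lies in the class of methods, since Jambulapati et al.~\cite{JST} solve the transport problem itself in $\widetilde O(\delta^{-1})$ iterations.

The upper bound in Theorem~\ref{thm:exact} follows the scheme of~\cite{DGK}.
Both lower bounds use the classical fact that order-preserving maps which commute with constants are nonexpansive~\cite{CT}.
The main new ingredient is a cost matrix whose rows and columns all agree, after sorting, up to $O(\delta^2/\log(1+\delta^2n))$, although an accurate solution needs potentials with oscillation of order one.
A monotone method can separate the potentials only by that small amount per sweep.

Section~\ref{sec:pre} discusses the definitions and the assumption.
Sections~\ref{sec:main} and~\ref{sec:exact} prove the two theorems.
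Section~\ref{sec:ex} computes $\kappa_U$ in examples, and Section~\ref{sec:end} lists what remains open.
The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{On the iteration \eqref{eq:sweep}}
The $i$-th row sum of $\Pi[f,g]$ depends on $f$ only through $f_i$. It is continuous and non-decreasing in $f_i$, with limits $0$ and $n$.
Where it equals $x_i\in(0,1)$, some entry lies in $(0,1)$, so the sum is strictly increasing there.
Hence $f^t$ exists and is unique, and the same holds for $g^t$.

The matrix $\Pi[f,g]$ minimizes over $[0,1]^{n\times n}$ the Lagrangian of \eqref{eq:reg},
\[
\mathcal L(\Pi;f,g):=\langle C,\Pi\rangle+\varepsilon D_U(\Pi,x\otimes y)+\langle f,x-\Pi\mathbf 1\rangle+\langle g,y-\Pi^\top\mathbf 1\rangle,
\]
as one checks entry by entry. We denote the minimum by $\mathcal D(f,g)$. As in~\cite{MST}, put
\[
\mathfrak D_U(x,y):=\max_{\Pi\in\Pi(x,y)}D_U(\Pi,x\otimes y).
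\]
Evaluating $\mathcal L$ at an optimal transport plan gives
\begin{equation}\label{eq:weak}
\mathcal D(f,g)\leq\OT(C)+\varepsilon\mathfrak D_U(x,y).
\end{equation}

\subsection{On Definition~\ref{def:monotone}}\label{sub:monotone}
Let the marginals be uniform. For $a\in\mathbb R^n$, let $M_{U,\varepsilon}(a)$ be the unique $s$ with
\[
\sum_je_U\Bigl(U'(n^{-2})+\frac{s-a_j}{\varepsilon}\Bigr)=\frac1n.
\]
This function is symmetric and non-decreasing, and it commutes with the addition of constants. The sweep \eqref{eq:sweep} reads
\[
f^t_i=M_{U,\varepsilon}\bigl((c_{ij}-g^{t-1}_j)_j\bigr),\qquad g^t_j=M_{U,\varepsilon}\bigl((c_{ij}-f^t_i)_i\bigr).
\]
Thus it is a monotone method, and it remains one if every half-sweep uses its own $U$ and $\varepsilon$.
All the matrices in \eqref{eq:sweep}, and all their averages, are outputs.
The same properties give $|M_{U,\varepsilon}(a)-M_{U,\varepsilon}(a')|\leq\|a-a'\|_\infty$.
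For fixed $U$ and $\varepsilon$, it follows that $\|g^{t+1}-g^t\|_\infty\leq\|g^t-g^{t-1}\|_\infty$, and therefore
\begin{equation}\label{eq:nonexp}
\|g^t\|_\infty\leq t\,\|g^1\|_\infty .
\end{equation}

Only the inverse of $U'$ enters these formulas, so generators that are infinite at $0$, such as $-\log r$, are covered as well.
So are $f$-divergences, which for uniform marginals also have the form $\sum_{i,j}U(\pi_{ij})$.
Definition~\ref{def:monotone} further allows damping, and restarting from any convex combination of earlier potentials.
This includes the annealing of~\cite{Chi}, which shrinks a potential toward $0$ whenever $\varepsilon$ decreases.
It does not include over-relaxation or momentum, which violate (M1).

\subsection{On Assumption~\ref{ass}}
The monotonicity of $rU''(r)$ is the structural hypothesis of~\cite{MST}.
We drop their condition $U'(0)=-\infty$, so as to include the quadratic regularizer, and add the monotonicity of $U''$ near $0$, which holds in all their examples.

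\begin{lemma}\label{lem:U}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] $\kappa_U(n)\geq\log n$, with equality if and only if $rU''(r)$ is constant on $[n^{-2},n^{-1}]$.
\item[(b)] If $\Pi$ and $\Pi[f,g]$ belong to $\mathcal P_{n\times n}$, then
\[
\mathcal L(\Pi;f,g)\geq\mathcal D(f,g)+\tfrac14\varepsilon\lambda_U(n)\,\|\Pi-\Pi[f,g]\|_1^2,
\]
where the norm is the entrywise $\ell^1$-norm.
\item[(c)] For uniform marginals, $\mathfrak D_U(x,y)\leq2B_U(n)$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
In this section the marginals are uniform, $\delta\leq\delta_0$ and $n\geq\delta^{-2}$. Set
\[
m:=\lfloor n/2\rfloor,\qquad b:=\lceil1000\,\delta n\rceil,\qquad \theta:=\frac bn,\qquad \Lambda:=\log(1+\theta b),\qquad \eta:=\frac{8\theta^2}{\Lambda}.
\]
Since $\theta b=\theta^2n\geq10^6$, we have
\begin{equation}\label{eq:sizes}
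1000\,\delta\leq\theta\leq1001\,\delta\leq10^{-4},\qquad \frac1b\leq10^{-6}\theta,\qquad \eta\leq10^{-3}\theta.
\end{equation}

We place the rows and the columns on a circle, with slightly different spacings.
Let $\mathbb T:=\mathbb R/(n-\theta m)\mathbb Z$, with its distance $\rho$. Define
\[
p_i:=i-\theta\min\{i,m\},\qquad q_j:=j-\theta\max\{j-n+m,0\},\qquad p_0=q_0:=0.
\]
The arcs $I_i:=(p_{i-1},p_i]$ partition $\mathbb T$, and so do the arcs $J_j:=(q_{j-1},q_j]$.
The first $m$ arcs $I_i$ and the last $m$ arcs $J_j$ have length $1-\theta$. All the others have length $1$.

Let $|i-j|_n$ be the distance in $\mathbb Z/n\mathbb Z$.
For $k\in\{-1,0,1\}$, the numbers $p_i-q_j+k(n-\theta m)$ and $i-j+kn$ differ by at most $2\theta m\leq b$. Minimizing their absolute values over $k$ gives
\begin{equation}\label{eq:dist}
\bigl|\rho(p_i,q_j)-|i-j|_n\bigr|\leq b.
\end{equation}

For $s\geq0$, define
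\[
\varphi(s):=\frac{4\theta}{\Lambda}\log\bigl(1+\theta\min\{s,b\}\bigr),\qquad
\chi(s):=\min\Bigl\{1,\max\Bigl\{\frac sb-2,\,0\Bigr\}\Bigr\}.
\]
The function $\varphi$ is concave and non-decreasing, with $\varphi(0)=0$ and $\varphi=4\theta$ on $[b,\infty)$.
The function $\chi$ vanishes on $[0,2b]$ and equals $1$ on $[3b,\infty)$.

We call $(i,j)$ a \emph{shortcut} if $j\equiv i-m\pmod n$.
Each row and each column contains exactly one shortcut, and a shortcut has $|i-j|_n=m>3b$.
Let $\sigma(\Pi)$ be the total mass of $\Pi$ on shortcuts. Define $C^\circ$ by
\[
c^\circ_{ij}:=\begin{cases}
1/25&\text{if $(i,j)$ is a shortcut},\\
\varphi(\rho(p_i,q_j))+\frac12\chi(|i-j|_n)&\text{otherwise}.
\end{cases}
\]

Three lemmas describe this matrix. The first says that its rows and columns look alike.

\begin{lemma}\label{lem:sorted}
There is $a\in\mathbb R^n$ such that every row and every column of $C^\circ$, suitably permuted, lies entrywise between $a-\eta\mathbf 1$ and $a$.
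\end{lemma}

The second says that accurate plans must use shortcuts.

\begin{lemma}\label{lem:gap}
We have $\OT(C^\circ)\leq\theta/50+\eta$. Moreover, every $\Pi\in\mathcal P_{n\times n}$ satisfies
\[
\langle C^\circ,\Pi\rangle\geq\frac{\theta}{25}-\frac{\mar(\Pi)+\sigma(\Pi)}4 .
\]
\end{lemma}

The third says that $C^\circ$ is close to a squared Euclidean cost.

\begin{lemma}\label{lem:embed}
There are $c_*\in\mathbb R$ and points $\xi_i,\zeta_j$ in the unit ball of $\mathbb R^d$, with $d\leq K_0\delta^{-4}\log^3n$, such that
$\bigl||\xi_i-\zeta_j|^2-c_*-c^\circ_{ij}\bigr|\leq\eta$ for all $i,j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the points of Lemma~\ref{lem:embed} and put $c_{ij}:=|\xi_i-\zeta_j|^2$.
Then $\osc(C)\leq\frac12+4\theta+2\eta\leq1$.
By Lemma~\ref{lem:gap} and \eqref{eq:sizes}, every $\Pi\in\mathcal P_{n\times n}$ satisfies
\begin{equation}\label{eq:gap}
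\langle C,\Pi\rangle-\OT(C)\geq\frac\theta{50}-3\eta-\frac{\mar(\Pi)+\sigma(\Pi)}4\geq\frac{\theta}{80}-\frac{\mar(\Pi)+\sigma(\Pi)}4 .
\end{equation}

We first bound the potentials of a monotone method.
By Lemma~\ref{lem:sorted}, every row and column of $C$, suitably permuted, lies between $a':=a+(c_*-2\eta)\mathbf 1$ and $a'+3\eta\mathbf 1$.
Suppose that all potentials computed before $f^t$ have oscillation at most $w$. Consider the argument list
\[
A:=\Bigl(\bigl(\min_kf^s_k\bigr)_{s<t},\ \bigl(a'_j-\max_kg^s_k\bigr)_{s<t,\,j}\Bigr),
\]
which does not depend on $i$.
For each $i$, after a permutation of $j$, the argument list defining $f^t_i$ lies entrywise between $A$ and $A+(w+3\eta)\mathbf 1$.
By (M1)--(M3),
\[
M_t(A)\leq f^t_i\leq M_t(A)+w+3\eta .
\]
Thus $\osc(f^t)\leq w+3\eta$. The same argument applies to the columns, and induction gives $\osc(g^t)\leq6\eta t$.

Since $1/(600\eta)=\Lambda/(4800\,\theta^2)$ and $\Lambda\geq\log(1+\delta^2n)$, we can choose $k_0$ so that the hypothesis on $T$ implies $T\leq1/(600\eta)$. Then
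\[
\osc(g)\leq\frac1{100}\qquad\text{for all }g\in G_T.
\]

Let $g\in G_T$, let $(i,j^*)$ be a shortcut, and let $|i-j|_n\leq2b$. Then $c^\circ_{ij}\leq4\theta$, so
\begin{equation}\label{eq:order}
(c_{ij^*}-g_{j^*})-(c_{ij}-g_j)\geq\frac1{25}-4\theta-2\eta-\frac1{100}>\frac1{40}.
\end{equation}
Hence, in a matrix of the form $\pi_{ij}=h_i(g_j-c_{ij})$, the shortcut entry of each row is at most each of $4b+1$ other entries of that row.
It follows that $\sigma(\Pi)\leq1/b$ for every output $\Pi$.
A rounding raises $\sigma$ by at most $\max_jv_j\leq1/n\leq1/b$.
So if $\Pi$ is an output or a rounding of one, and $\mar(\Pi)\leq\delta$, then \eqref{eq:gap} and \eqref{eq:sizes} give
\[
\langle C,\Pi\rangle-\OT(C)\geq\frac\theta{80}-\frac\delta4-\frac1{2b}\geq\frac\theta{100}>\delta .
\]
This proves (i).

For (ii), let $\Pi^*$ be an optimal transport plan. By \eqref{eq:gap}, $\sigma(\Pi^*)\geq\theta/20$.
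Since $f_i\leq c_{ii}-g_i$, inequality \eqref{eq:order} with $j=i$ shows that $c_{ij^*}-f_i-g_{j^*}>1/40$ on every shortcut. Therefore
\[
\OT(C)-\langle f,x\rangle-\langle g,y\rangle=\sum_{i,j}\pi^*_{ij}(c_{ij}-f_i-g_j)\geq\frac{\theta}{800}>\delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}
Assumption~\ref{ass} is in force throughout this section. The last assertion of the theorem is Lemma~\ref{lem:U}(a).

\subsection{Upper bound}
This part does not need uniform marginals.

\begin{proposition}\label{prop:upper}
Let $x,y\in\mathcal P_n$ have positive entries, and let $0<\delta\leq1$. Put
\[
R:=\mathfrak D_U(x,y)+\max_{i,j}\bigl(U'(x_i)-U'(x_iy_j)\bigr),\qquad \varepsilon:=\frac{\delta}{2R}.
\]
Then $\Pi^t$ is $\delta$-accurate for some $t\leq2+144R/(\lambda_U(n)\delta^2)$.
\end{proposition}

\begin{proof}
Let $i,i'$ be two rows of $\Pi[f^t,g^{t-1}]$.
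Some entry $(i',j)$ is at least $x_{i'}y_j$, so $f^t_{i'}+g^{t-1}_j\geq c_{i'j}$.
The entry $(i,j)$ is at most $x_i<1$, so $f^t_i+g^{t-1}_j\leq c_{ij}+\varepsilon R$.
Hence $\osc(f^t)\leq3/2$.

Put $E_t:=\mar(\Pi^t)=\|\Pi^t\mathbf 1-x\|_1$ and $\Gamma_t:=\OT(C)+\delta/2-\mathcal D(f^t,g^t)$.
By \eqref{eq:weak}, $\Gamma_t\geq0$.
Since $D_U\geq0$ and the entries of $x-\Pi^t\mathbf 1$ sum to zero,
\begin{equation}\label{eq:primal}
\mathcal D(f^t,g^t)=\mathcal L(\Pi^t;f^t,g^t)\geq\langle C,\Pi^t\rangle-\tfrac34E_t .
\end{equation}
Thus $\langle C,\Pi^t\rangle\leq\OT(C)+\delta/2+\frac34E_t$, and $\Pi^t$ is $\delta$-accurate as soon as $E_t\leq\delta/2$.

Moving a total mass $E_t/2$ within columns turns $\Pi^t$ into a transport plan. Hence $\langle C,\Pi^t\rangle\geq\OT(C)-E_t/2$, and \eqref{eq:primal} gives
\begin{equation}\label{eq:Gamma}
\Gamma_t\leq\delta/2+\tfrac54E_t .
\end{equation}

Let $\Pi':=\Pi[f^{t+1},g^t]$. Its row sums are exact, so Lemma~\ref{lem:U}(b) gives
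\[
\mathcal D(f^{t+1},g^t)=\mathcal L(\Pi';f^t,g^t)\geq\mathcal D(f^t,g^t)+\tfrac14\varepsilon\lambda_U(n)E_t^2 .
\]
Likewise, $\mathcal D(f^{t+1},g^{t+1})=\mathcal L(\Pi^{t+1};f^{t+1},g^t)\geq\mathcal D(f^{t+1},g^t)$.
If $E_t>\delta/2$, then \eqref{eq:Gamma} implies $3E_t\geq\max\{\Gamma_t,\delta\}$, and consequently
\[
\Gamma_{t+1}\leq\Gamma_t-\gamma\max\{\Gamma_t,\delta\}^2,\qquad \gamma:=\varepsilon\lambda_U(n)/36 .
\]

Let $N:=\lfloor1/(\gamma\delta)\rfloor+1$, and suppose that $E_t>\delta/2$ for all $t\leq2N$.
Then $\Gamma_t>0$ for $t\leq2N$, and $1/\Gamma_{t+1}\geq1/\Gamma_t+\gamma$ for $t\leq N$. Hence $\Gamma_{N+1}<\delta$.
It follows that $\Gamma_{2N+1}<\delta-N\gamma\delta^2<0$, a contradiction.
Finally, $2N\leq2+144R/(\lambda_U(n)\delta^2)$.
\end{proof}

For uniform marginals, Lemma~\ref{lem:U}(c) gives $R\leq3B_U(n)$. Thus $T_U(n,\delta)\leq2+432\,\kappa_U(n)\delta^{-2}$.

\subsection{Lower bound}
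Write $B,\lambda,\kappa$ for $B_U(n),\lambda_U(n),\kappa_U(n)$. In this subsection, put
\[
m:=\lfloor n/3\rfloor,\qquad b:=\lceil10\,\delta n\rceil\leq11\,\delta n,\qquad k:=n-2m+b .
\]
The numbers $m$, $m-b$, $k-1$ and $k$ lie in $[n/4,n/2]$, and $k\geq n/3$.
Split the rows into consecutive groups of sizes $m,\,m-b,\,k$, and the columns into consecutive groups of sizes $m-b,\,m,\,k$.
This defines three diagonal blocks. We call the entries outside them \emph{exterior}.

Let $c_{ij}=1$ on exterior entries and $c_{ij}=0$ on the first two blocks.
On the third block, let $c_{ii}=0$ and $c_{ij}=24\delta$ for $i\neq j$.
Some permutation uses only $b$ exterior entries and otherwise entries of cost zero, so $\OT(C)\leq b/n$.
By symmetry, $f^t$ and $g^t$ are constant on each group.

Fix $\varepsilon>0$ and suppose that $\Pi^t$ is $\delta$-accurate. Put
\[
h(z):=n\,e_U\bigl(U'(n^{-2})+z/\varepsilon\bigr).
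\]
Then $n\Pi[f,g]_{ij}=h(f_i+g_j-c_{ij})$, $h(0)=1/n$ and $h(\varepsilon B)=1$.

\emph{Step 1: the third block forces $\varepsilon$ to be small.}
Let $X$ be the mass of $\Pi^t$ on the exterior entries of the first group of rows.
Comparing the first group of rows with the first group of columns gives
\begin{equation}\label{eq:X}
X\geq b/n-\delta\geq9\delta .
\end{equation}
The total cost is at most $b/n+\delta$, so the third group of rows contributes at most $2\delta$ to it.
Hence each of these rows of $n\Pi^t$ has off-diagonal mass at most $n/(12k)\leq1/4$.
Each also has total mass at least $1-n\delta/k\geq1-3\delta$.
So in the third block of $n\Pi^t$, the diagonal entries are at least $2/3$ and the others are at most $1/n$.
The corresponding arguments of $h$ differ by $24\delta$. By the concavity of $U'$ on $(0,1/n]$,
\[
24\delta\geq\varepsilon\Bigl(U'\Bigl(\frac2{3n}\Bigr)-U'(n^{-2})\Bigr)\geq\frac{\varepsilon B}2 .
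\]
With $\tau:=\varepsilon\lambda$ and Lemma~\ref{lem:U}(a), we obtain
\begin{equation}\label{eq:tau}
\varepsilon B\leq48\delta\leq\frac18,\qquad \tau\leq\frac{48\delta}{\kappa}\leq\frac1{8\log n}.
\end{equation}

\emph{Step 2: two properties of $h$.}
Since $U''(r)\leq\lambda/r$ for $r\leq n^{-2}$, we have $h(z)\leq n^{-1}\exp(z/\tau)$ for $z\leq0$. By \eqref{eq:tau},
\begin{equation}\label{eq:tail}
h(-1/4)\leq n^{-3}.
\end{equation}
Since $U''\leq n^2\lambda$ on $[n^{-2},n^{-1}]$, the inverse of $h$ is $n\tau$-Lipschitz on $[1/n,1]$.

\emph{Step 3: the first sweep is short.}
After either half of a sweep, all entries of $n\Pi[f,g]$ are at most $1$, so all arguments of $h$ are at most $\varepsilon B\leq1/8$.
Every row and every column has minimal cost $0$, and every row of $n\Pi[f^1,0]$ has an entry at least $1/n$.
Therefore $0\leq f^1_i\leq1/8$ and $g^1_j\leq1/8$.
By \eqref{eq:tail}, the exterior mass of each row and each column is at most $n^{-2}$ in both $n\Pi[f^1,0]$ and $n\Pi^1$.

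Let $\bar f$ and $\bar g$ be the values of $f^1$ and $g^1$ on one block.
For the first block, both $(m-b)h(\bar f)$ and $m\,h(\bar f+\bar g)$ lie in $[1-n^{-2},1]$. Hence
\[
|h(\bar f+\bar g)-h(\bar f)|\leq\frac{16b}{n^2}+\frac4{n^3}\leq\frac{180\,\delta}{n}.
\]
The second block is the same, with $m$ and $m-b$ exchanged.
For the third block, the function $h(s)+(k-1)h(s-24\delta)$ takes values in $[1-n^{-2},1]$ at $s=\bar f$ and at $s=\bar f+\bar g$.
Both of its terms are non-decreasing, so $|h(\bar f+\bar g)-h(\bar f)|\leq n^{-2}\leq\delta/n$.
In all three cases, $h(\bar f)$ and $h(\bar f+\bar g)$ lie in $[1/n,1]$. Step~2 now gives $\|g^1\|_\infty\leq180\,\delta\tau$.

\emph{Step 4: conclusion.}
Suppose that $180\,\delta\tau t\leq1/4$.
By \eqref{eq:nonexp}, both $\|g^{t-1}\|_\infty$ and $\|g^t\|_\infty$ are at most $1/4$, and hence $f^t_i\leq3/8$.
On exterior entries we then have $f^t_i+g^t_j-1\leq-1/4$.
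By \eqref{eq:tail}, $X\leq n^{-2}$, which contradicts \eqref{eq:X}. Therefore
\[
t>\frac1{720\,\delta\tau}\geq\frac{\kappa}{34560\,\delta^2}.
\]
Since $\varepsilon$ was arbitrary, the proof of Theorem~\ref{thm:exact} is complete.\qed

\section{Examples and comparison}\label{sec:ex}
\subsection{Kullback--Leibler divergence}
For $U(r)=r\log r$, we have $\kappa_U(n)=\log n$.
The two theorems together show that, for $n\geq\delta^{-3}$, Sinkhorn's algorithm with a constant $\varepsilon$ is optimal among all monotone methods, up to an absolute factor.

\subsection{Regularizers of Morikuni, Sakakibara and Takatsu}
Three families are tested in~\cite{MST}, where the monotonicity of $rU''(r)$ is recorded for each.
In all three, $U'$ is concave on $(0,1/3]$, so Assumption~\ref{ass} holds.

The incomplete gamma family has $U_\alpha'(r)=1-(-\log r)^\alpha/\Gamma(\alpha+1)$ with $0<\alpha\leq1$. Here
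\[
\kappa_{U_\alpha}(n)=\frac{2(1-2^{-\alpha})}{\alpha}\log n\in[\log n,\ 2\log2\cdot\log n].
\]
The complementary error family has $U'(r)=\sqrt2\,\Phi^{-1}(r/a)$, where $\Phi$ is the standard normal distribution function and $a>1$ is fixed.
As $r\downarrow0$, we have $U'(r)\sim-2(-\log r)^{1/2}$ and $rU''(r)\sim(-\log r)^{-1/2}$. Hence $\kappa_U(n)\sim(4-2\sqrt2)\log n$.
The Fermi--Dirac family has $U'(r)=\log(r/(a-r))$ with $a>1$, and $\kappa_U(n)\sim\log n$.

All three therefore have complexity $\Theta(\delta^{-2}\log n)$.
This is consistent with the error estimate of~\cite{MST}. That estimate concerns the exact minimizer of \eqref{eq:reg}, for $\varepsilon$ small compared with the suboptimality gap of the instance.

\subsection{Sparse regularizers}
When $U'(0)$ is finite, the regularized plan can have zero entries.
For $U(r)=r^q$ with $1<q\leq2$,
\[
\kappa_U(n)=\frac{n^{q-1}-1}{q-1}.
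\]
In particular, the quadratic regularizer has complexity $\Theta(n\delta^{-2})$.
A finite $U'(0)$ does not by itself cause this loss.
The function with $U'(r)=1/(1-\log r)$ satisfies Assumption~\ref{ass} and has $U'(0)=0$, yet
\[
\kappa_U(n)=\frac{1+2\log n}{1+\log n}\,\log n\leq2\log n .
\]

\section{Concluding remarks}\label{sec:end}
The choice of a Bregman divergence changes the regularization error and the support of the plan.
It cannot reduce the worst-case number of sweeps below the order attained by the entropy.
An iteration of the form in Definition~\ref{def:monotone} can be faster only by giving up one of (M1)--(M3), as momentum does.

Two questions remain.
The lower bound of Theorem~\ref{thm:main} matches the upper bound when $n\geq\delta^{-2-c}$ for a fixed $c>0$, and we do not know the optimal complexity of monotone methods for smaller $n$.
Also, the dimension of our instance grows with $1/\delta$ and $\log n$. Whether a non-entropic divergence can help in a fixed dimension is not settled here.

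\appendix
\section{Proof of Lemma~\ref{lem:U}}
Write $B=B_U(n)$ and $\lambda=\lambda_U(n)$.

(a) We have $B=\int_{n^{-2}}^{n^{-1}}rU''(r)\,\frac{dr}r$. On this interval the continuous function $rU''(r)$ is at least its initial value $\lambda$. Both claims follow.

(b) For $r\geq n^{-2}$, we have $U''(r)\geq\lambda/r$. For $r\leq n^{-2}$, we have $U''(r)\geq n^2\lambda$.
Thus $U''(r)\geq\lambda/(r+n^{-2})$ on $(0,1)$.
Put $W=(w_{ij}):=\Pi-\Pi[f,g]$ and $F(s):=\mathcal L(\Pi[f,g]+sW;f,g)$.
Let $\pi_{ij}(s)$ be the entries of $\Pi[f,g]+sW$. For $0<s<1$, the Cauchy--Schwarz inequality gives
\[
F''(s)\geq\varepsilon\lambda\sum_{i,j}\frac{w_{ij}^2}{\pi_{ij}(s)+n^{-2}}\geq\frac{\varepsilon\lambda}2\|W\|_1^2,
\]
because the denominators sum to $2$.
The function $F$ is continuous on $[0,1]$ and minimal at $0$. Hence $F(1)\geq F(0)+\frac14\varepsilon\lambda\|W\|_1^2$.

(c) The entries of a transport plan are at most $1/n$.
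For $n^{-2}\leq r\leq n^{-1}$, we have $d_U(r,n^{-2})\leq rB$. For $r\leq n^{-2}$,
\[
d_U(r,n^{-2})=\int_r^{n^{-2}}(s-r)U''(s)\,ds\leq n^{-2}\lambda .
\]
Summing over the entries gives $\mathfrak D_U(x,y)\leq B+\lambda$, and $\lambda\leq B$ by (a).\qed

\section{Proof of Lemma~\ref{lem:sorted}}
We treat row $i$. Columns are treated in the same way, with $p$ and $q$ exchanged.

If $|i-j|_n>2b$, then \eqref{eq:dist} gives $\varphi(\rho(p_i,q_j))=4\theta$.
These entries therefore equal $4\theta+\frac12\chi(|i-j|_n)$, except for one entry with $|i-j|_n=m$, which equals $1/25$.
They form the same multiset for every row and every column.

The remaining $4b+1$ entries equal $\varphi(\rho(p_i,q_j))$.
At all other positions $\varphi$ takes its maximal value.
So these entries are $\varphi(s_1),\dots,\varphi(s_{4b+1})$ in some order, where $s_k$ is the $k$-th smallest distance from $p_i$ to the points $q_j$.

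Consecutive points $q_j$ are between $1-\theta$ and $1$ apart.
Thus a closed arc of length $k$ contains at least $k$ of them, and an arc containing $k$ of them has length at least $(1-\theta)(k-1)$. Hence
\[
\tfrac12(1-\theta)(k-1)\leq s_k\leq\tfrac12k .
\]
The left inequality implies $1+\theta s_k\geq(1-\theta)(1+\theta k/2)$. Truncation at $b$ can only reduce differences, so
\[
0\leq\varphi(k/2)-\varphi(s_k)\leq\frac{4\theta}{\Lambda}\log\frac1{1-\theta}\leq\eta .
\]
Let $a$ consist of the numbers $\varphi(k/2)$, $1\leq k\leq4b+1$, followed by the common multiset above.\qed

\section{Proof of Lemma~\ref{lem:gap}}
Define $\Pi^\circ$ by
\[
n\pi^\circ_{ij}:=|I_i\cap J_j|+\theta\cdot\mathbf 1\{i\leq m,\ j=i+n-m\}.
\]
The lengths of the arcs show that $\Pi^\circ$ is a transport plan.
The second term is supported on shortcuts and contributes total mass $\theta m/n\leq\theta/2$.
If $I_i$ meets $J_j$, then $\rho(p_i,q_j)\leq1$. In that case $|i-j|_n\leq2b$ by \eqref{eq:dist}, so $c^\circ_{ij}\leq\varphi(1)\leq\eta$.
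Therefore $\OT(C^\circ)\leq\eta+\theta/50$.

Next, we claim that
\begin{equation}\label{eq:dominate}
c^\circ_{ij}\geq\rho(p_i,q_j)/n\qquad\text{unless $(i,j)$ is a shortcut}.
\end{equation}
Write $s=\rho(p_i,q_j)$. If $|i-j|_n\geq3b$, then $c^\circ_{ij}\geq1/2\geq s/n$.
Otherwise $s\leq4b$ by \eqref{eq:dist}, and concavity gives $\varphi(s)\geq4\theta\min\{s,b\}/b\geq s/n$. This proves the claim.

Let $n\psi(z)$ be the distance from $z\in\mathbb T$ to the complement of the arc $(0,p_m)$.
Then $\psi$ is $n^{-1}$-Lipschitz, takes values in $[0,1/4]$, and vanishes at $q_j$ for $j>n-m$. Moreover,
\[
\sum_{i\leq m}\psi(p_i)=\frac{1-\theta}{n}\Bigl\lfloor\frac{m^2}4\Bigr\rfloor\geq\frac n{20}.
\]
Using the plan $\Pi^\circ$ and $b\geq100$, we obtain
\[
\frac1n\sum_i\psi(p_i)-\frac1n\sum_j\psi(q_j)=\sum_{i,j}\pi^\circ_{ij}\bigl(\psi(p_i)-\psi(q_j)\bigr)\geq-\frac1n+\frac{\theta}{20}\geq\frac{\theta}{25}.
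\]
By \eqref{eq:dominate}, we have $c^\circ_{ij}\geq\psi(p_i)-\psi(q_j)$ off the shortcuts. On a shortcut, this inequality fails by at most $1/4$.
Hence, for every $\Pi\in\mathcal P_{n\times n}$,
\[
\langle C^\circ,\Pi\rangle\geq\sum_{i,j}\pi_{ij}\bigl(\psi(p_i)-\psi(q_j)\bigr)-\frac{\sigma(\Pi)}4\geq\frac{\theta}{25}-\frac{\mar(\Pi)+\sigma(\Pi)}4 .
\]
This is the second assertion.\qed

\section{Proof of Lemma~\ref{lem:embed}}
Put $\omega:=\frac12+4\theta-\frac1{25}$. Then
\[
\tfrac12+4\theta-c^\circ_{ij}=\bigl[4\theta-\varphi(\rho(p_i,q_j))\bigr]+\tfrac12\bigl[1-\chi(|i-j|_n)\bigr]+\omega\cdot\mathbf 1\{(i,j)\text{ is a shortcut}\}.
\]
We write each of the three terms as the inner product of a vector indexed by $i$ with a vector indexed by $j$.

For the first term we argue as in P\'olya's criterion~\cite{Pol}.
The function $4\theta-\varphi$ is convex and Lipschitz, and it vanishes on $[b,\infty)$.
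So $4\theta-\varphi(s)=\int\max\{t-s,0\}\,\mu(dt)$ for a finite positive measure $\mu$ on $(0,b]$.
Two arcs of length $t\leq b$ centered at $p$ and $q$ overlap in length $\max\{t-\rho(p,q),0\}$.
Associate with $p\in\mathbb T$ the indicator of $\{(z,t)\mid\rho(z,p)\leq t/2\}$ in $L^2(dz\otimes\mu)$.
These vectors have the required inner products, and their squared norm is $4\theta$.

For the second term, the arcs of $\mathbb R/n\mathbb Z$ with centers $i,j$ and lengths $5b,b$ overlap in length $b(1-\chi(|i-j|_n))$.
Scale their indicators in $L^2$ to have squared norm $\sqrt5/2$. The inner product is then $\frac12(1-\chi(|i-j|_n))$.

For the third term, take $\sqrt\omega$ times the standard basis vectors of $\mathbb R^n$ with indices $i-m$ (mod $n$) and $j$.

Form the direct sums and divide by $\sqrt2$.
We obtain points $\xi'_i,\zeta'_j$ of a Hilbert space with the common squared norm
$S:=\frac12(4\theta+\sqrt5/2+\omega)<4/5$, and
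\[
|\xi'_i-\zeta'_j|^2=c_*+c^\circ_{ij},\qquad c_*:=2S-\tfrac12-4\theta .
\]

By the Johnson--Lindenstrauss lemma~\cite{JL}, for $0<\gamma<1$, any $N$ points of a Hilbert space can be mapped into dimension $O(\gamma^{-2}\log N)$ so that every squared distance changes by a factor in $[1-\gamma,1+\gamma]$.
Apply this with $\gamma=\eta/4$ to our $2n$ points and the origin, and translate so that the origin is fixed.
The images lie in the unit ball, and each squared distance changes by at most $\eta$.
Since $\eta^{-1}\leq\delta^{-2}\log n$, the dimension is at most $K_0\delta^{-4}\log^3n$.\qed

\begin{thebibliography}{99}
\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet, \emph{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration}, Advances in Neural Information Processing Systems 30, 2017.
\bibitem{Chi} L.~Chizat, \emph{Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing}, arXiv:2408.11620 (2024).
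\bibitem{CT} M.~G. Crandall and L.~Tartar, \emph{Some relations between nonexpansive and order preserving mappings}, Proc. Amer. Math. Soc. \textbf{78} (1980), 385--390.
\bibitem{Cut} M.~Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, Advances in Neural Information Processing Systems 26, 2013.
\bibitem{DPR} A.~Dessein, N.~Papadakis, and J.-L. Rouas, \emph{Regularized optimal transport and the rot mover's distance}, J. Mach. Learn. Res. \textbf{19} (2018), 1--53.
\bibitem{DG} S.~Di Marino and A.~Gerolin, \emph{Optimal transport losses and Sinkhorn algorithm with general convex regularization}, arXiv:2007.00976 (2020).
\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin, \emph{Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm}, Proceedings of the 35th International Conference on Machine Learning, 2018.
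\bibitem{He} K.~He, \emph{Dimension-free Sinkhorn for optimal transport: bypassing extremal costs}, arXiv:2604.03787 (2026).
\bibitem{JST} A.~Jambulapati, A.~Sidford, and K.~Tian, \emph{A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport}, Advances in Neural Information Processing Systems 32, 2019.
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss, \emph{Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math. \textbf{26} (1984), 189--206.
\bibitem{MST} K.~Morikuni, K.~Sakakibara, and A.~Takatsu, \emph{Error estimate for regularized optimal transport problems via Bregman divergence}, arXiv:2309.11666 (2023).
\bibitem{Pey} G.~Peyr\'e, \emph{Robust sublinear convergence rates for iterative Bregman projections}, arXiv:2602.01372 (2026).
\bibitem{Pol} G.~P\'olya, \emph{Remarks on characteristic functions}, Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability, 1949, 115--123.
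\bibitem{Sch} B.~Schmitzer, \emph{Stabilized sparse scaling algorithms for entropy regularized transport problems}, SIAM J. Sci. Comput. \textbf{41} (2019), A1443--A1481.
\bibitem{TG} D.~Terj\'ek and D.~Gonz\'alez-S\'anchez, \emph{Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm}, arXiv:2105.14337 (2021).
\bibitem{Wan} G.~Wang, \emph{Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis}, arXiv:2606.28973 (2026).
\bibitem{Wee} J.~Weed, \emph{An explicit analysis of the entropic penalty in linear programming}, Proceedings of the 31st Conference on Learning Theory, 2018, 1841--1855.
\end{thebibliography}
\end{document}
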